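# Targeted Feasible Generalized Least Squares under Ties: Worst-Case Bias, Size and Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted feasible generalized least squares (TFGLS; Chaudhuri, 2026) tunes a working covariance model by minimizing the estimated variance of a difference-in-differences estimator. Its guarantee against ordinary least squares (OLS) assumes a well-separated variance minimizer. We bound what can happen without that assumption. We study balanced two-way fixed effects panels of fixed length with a never-treated cohort, nonnegatively weighted targets that involve every treated cohort, and error laws that may differ across entities. The oracle normal limit holds for all admissible error laws if and only if the set of GLS weights is convex. Suppose an analytic working model has $d$ parameters, regularly identified by the weights of one cohort, and that those weights span $D>d$ affine dimensions. Then TFGLS can come arbitrarily close to reporting the smallest of $D-d+1$ independent estimates, each with the variance of OLS. For the AR(1) working model, the instantaneous effect, and $G$ treated cohorts with at least three untreated periods each, we find the exact worst-case asymptotic bias and one-sided test size. In that case the worst-case ratio of asymptotic mean squared error to that of OLS is $(2+o(1))\log G$. A reweighted criterion restores the oracle limit, without randomization, for fixed error laws with densities and finite moments.

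## 1 Introduction

Serial correlation leaves room to improve on the imputation estimator of Borusyak, Jaravel and Spiess (2024), henceforth OLS, in difference-in-differences (DiD) with staggered adoption. Chaudhuri (2026) proposes doing so with a small working model for the error covariance, such as AR(1). Each value $\rho$ of its parameter gives an unbiased GLS estimator $\hat\tau(\rho)$, and TFGLS reports the one with the smallest estimated variance. If the true variance has a well-separated minimizer, which is Assumption (A9) of that paper, TFGLS is asymptotically equivalent to the best member of the family. It is then no less precise than OLS.

Appendix B.5 of that paper observes that ties can distort the limit, because the choice among tied estimators is correlated with their errors. It proves $\sqrt I$-consistency, where $I$ is the number of entities, and offers a randomized remedy. It leaves open whether ties have first-order importance. We show that the distortion can be arbitrarily large as the number of cohorts grows, even for AR(1), and we identify what governs its size.

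We have four results. All concern the balanced fixed-$T$ design and the targets of Section 2.2.

First, (A9) can be dropped exactly when the set of weights generated by the working model is convex (Proposition 2).

Second, parsimony creates room for ties (Proposition 3). Let an analytic working model have $d$ parameters. Suppose that the weights of one cohort identify them, have a full-rank Jacobian at OLS, and span $D>d$ affine dimensions. Then there are errors for which $D-d+1$ nearly independent GLS estimators, including OLS, tie for the smallest variance. With those errors, minimizing the standard error amounts to choosing the lowest point estimate.

Third, this count is sharp (Proposition 4). Take the AR(1) model, the instantaneous effect, and $G$ treated cohorts with at least three untreated periods each. The largest possible number of ties is $G+1$. The worst-case asymptotic bias, in oracle standard deviations, is exactly
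$$\sqrt{(G+1)/G}\;E\max_{j\le G+1}X_j,$$
with $X_j$ independent standard normal. For ten cohorts this is 1.66, and a nominal 5% one-sided test can reject a true null more than 43% of the time.

Fourth, the criterion can be repaired (Proposition 5). Removing its correlation with the placebo contrasts restores the oracle limit for any set of ties, under fixed error laws with densities and finite moments.

The lower bounds concentrate the error variance in one cohort, and their covariance matrices may be ill conditioned. They limit what can be guaranteed and do not predict typical performance. They contradict no theorem of Chaudhuri (2026).

Related literature: Variance targeting appears in Cragg (1992) and Rubin and van der Laan (2008). Altonji and Segal (1996) and Newey and Smith (2004) study the small-sample bias caused by correlation between estimated weights and moments. Non-normal limits after selection are familiar (Leeb and Pötscher, 2005; Rothenhäusler, 2020), as is bounding them by Gaussian maxima (Berk et al., 2013).

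Three recent papers are close to ours. Stensrud (2026) gives a finite-sample example of undercoverage from choosing the smallest standard error. Hoshino and Nakano (2026) obtain DiD size distortions from ranking control groups. Biau (2026) computes the displacement caused by selecting on a proxy score, taking the candidates and their correlation with the score as given. Here both must be derived from a prescribed working model and its variance estimator.

We borrow four ideas. The link between nonconvexity and multiple minimizers underlies slow rates in learning theory (Lee, Bartlett and Williamson, 1998; Mendelson, 2008). Our count of ties adapts the classical fact that a nondegenerate irreducible projective variety has degree at least its codimension plus one (Eisenbud and Harris, 1987). Our exact upper bounds use Mulgund's (2026a,b) comparison theorems for Gaussian maxima. The repair uses implied-probability weights (Brown and Newey, 1998; Antoine, Bonnal and Renault, 2007).

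Outline: Section 2 gives an example and the setting. Section 3 states the results, and Section 4 lists what remains open. All proofs are in Appendix A.

## 2 Background

### 2.1 Motivation using a four-period example

Let $n$ entities be treated in period 4 and the others never. With the AR(1) working model, $\hat\tau(\rho)$ is the difference between the two group means of
$$y_{i,4}-\rho y_{i,3}-(1-\rho)\frac{y_{i,1}+(1-\rho)y_{i,2}+y_{i,3}}{3-\rho}.$$
The value $\rho=0$ gives OLS, and $\rho=1$ gives DiD against the last untreated period. For this illustration only, we allow $\rho=1$ and singular errors.

Suppose there is no treatment effect and the controls have no error. Give the treated entities the errors
$$u_i=\xi_{i1}(-5,2,0,0)'+\xi_{i2}(0,3,0,1)',$$
where the $\xi_{ij}$ are independent and equal $2$ with probability $1/5$ and $-1/2$ otherwise. Then
$$\hat\tau(\rho)=\frac{(1-\rho)(3+2\rho)\,\bar\xi_1+\rho(5-3\rho)\,\bar\xi_2}{3-\rho},\qquad n\operatorname{Var}\hat\tau(\rho)=1+\frac{13\rho^2(1-\rho)^2}{(3-\rho)^2}.$$

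The independent estimators $\hat\tau(0)=\bar\xi_1$ and $\hat\tau(1)=\bar\xi_2$ tie. Since $\xi_{ij}^2=1+\frac32\xi_{ij}$, their estimated variances multiplied by $n$ are $1+\frac32\bar\xi_j+O_P(1/n)$. To first order, TFGLS therefore reports $\min(\bar\xi_1,\bar\xi_2)$. We ask how many estimators can be made to tie in this way.

### 2.2 Framework and preliminaries

**Model:** For $i\le I$ and $t\le T$,
$$y_{i,t}=\lambda_i+\beta_t+1(t\ge E_i)\tau_{i,t}+u_{i,t}.$$
The adoption dates form a set $\mathcal G\subseteq\{2,\dots,T\}$ of size $G$. Each cohort $c\in\mathcal G\cup\{\infty\}$ has $\pi_cI$ entities. The length $T$ and the rational shares $\pi_c>0$ are fixed, and $I\to\infty$ along multiples of a suitable integer.

The effects $\tau_i\in\mathbb R^T$ are nonrandom and are zero before $E_i$. Bars denote cohort means. Inside a sum over $i$, the index $c$ means $E_i$.

**Target estimand:** The target is $\tau_w=\sum_{g\in\mathcal G}w_g'\bar\tau_g$, where each $w_g\in\mathbb R^T$ is nonnegative, nonzero and supported on $t\ge g$. Examples are the instantaneous effect, the average effect on the treated, and the average event-study coefficient.

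**Generic estimator:** The working model is common to the entities in a cohort. Thus $\hat\tau(\rho)=\sum_ck_c(\rho)'\bar y_c$, where
$$1'k_c=0,\qquad \sum_ck_c=0,\qquad k_{g,t}=w_{g,t}\ \text{ for }t\ge g.\tag{1}$$
The map $k=(k_c)_c$ is continuous on a compact set $\mathcal P\subset\mathbb R^d$, and $0\in\mathcal P$ gives OLS. Put $\mathcal K=k(\mathcal P)$. We index estimators by $\rho$ or by $k\in\mathcal K$, as convenient.

Each $k_c$ has a coordinate that is a nonzero constant on $\mathcal K$. For a treated cohort this follows from (1). For $c=\infty$, take a period in which the last treated cohort has positive weight.

Let $\Sigma_c$ be the cohort average of $\operatorname{Var}(u_i)$. Define
$$Z_I(k)=\sqrt I\{\hat\tau(k)-\tau_w\}=I^{-1/2}\sum_i\frac{k_c'u_i}{\pi_c},\qquad V_I(k)=\operatorname{Var}Z_I(k)=\sum_c\frac{k_c'\Sigma_ck_c}{\pi_c}.$$
When the $\Sigma_c$ converge, $V$ denotes the limit of $V_I$. Its minimum on $\mathcal K$ is $V^*$, and its set of minimizers is $\mathcal K^*$.

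**Criterion:** The variance estimator in equation (8) of Chaudhuri (2026), multiplied by $I$, is
$$\hat V(k)=I^{-1}\sum_i(k_c'\hat u_i/\pi_c)^2.$$
In untreated cells, $\hat u_i$ contains OLS residuals. In treated cells it contains the imputed effects, centered either at $\hat\tau(0)$ or at their cohort-period means. Our results hold for both centerings.

For the two centerings respectively, put $\delta_i=w_c'(\tau_i-\tau_w1)$ or $\delta_i=w_c'(\tau_i-\bar\tau_c)$, with $w_\infty=0$. Let $s_I^2=I^{-1}\sum_i\delta_i^2/\pi_c^2$.

A *selection with slack $C$* is any measurable, possibly randomized, $\hat k\in\mathcal K$ satisfying
$$\hat V(\hat k)\le\min_{\mathcal K}\hat V+CI^{-1/2}.$$
TFGLS is the case $C=0$. Its standardized error and its $t$-statistic are
$$S_I=\frac{Z_I(\hat k)}{(\min_{\mathcal K}V_I)^{1/2}},\qquad t_I=\frac{Z_I(\hat k)}{\hat V(\hat k)^{1/2}}.$$

### 2.3 Assumptions and a background result

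**Assumptions:**

- **(B1)** The $u_i$ are independent with mean zero. The quantities $E\|u_i\|^4$, $\|\operatorname{Var}(u_i)^{-1}\|$ and $\|\tau_i\|$ are bounded in $i$ and $I$. The laws and effects may change with $I$.
- **(B2)** Each cohort consists of a fixed number of equally large strata. Within a stratum, $\tau_i$ is constant and the $u_i$ share a law with a Lebesgue density and all moments finite. These laws and effects do not depend on $I$.

We call a sequence of data generating processes (DGPs) *admissible* under (B1), and a *fixed DGP* under (B1)–(B2). Upper bounds will cover all admissible sequences. Lower bounds will use fixed DGPs, which satisfy (A1)–(A8) of Chaudhuri (2026) when $k(\cdot)$ is Lipschitz.

Define
$$W_I(k)=I^{-1/2}\sum_i\pi_c^{-2}\{(k_c'u_i+\delta_i)^2-E(k_c'u_i+\delta_i)^2\}.$$

**Lemma 1.** *Let $\hat k$ have slack $C$.*

*(i) Under (B1), $\sup_{\mathcal K}|\hat V-V_I-s_I^2|=O_P(I^{-1/2})$, and $\sup_{\mathcal K}Z_I^2$ is uniformly integrable. If the $\Sigma_c$ converge, then $\operatorname{dist}(\hat k,\mathcal K^*)\to0$ in probability.*

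*(ii) Take a fixed DGP in which the $\delta_i$ average to zero in every cohort. Every subsequence has a further subsequence along which $(Z_I,W_I,\hat k)\Rightarrow(Z,W,k^\circ)$. Here $(Z,W)$ is a centered Gaussian process and, almost surely,*
$$k^\circ\in\mathcal K^*,\qquad W(k^\circ)\le\min_{\mathcal K^*}W+C.\tag{2}$$
*Along it, $Z_I(\hat k)\Rightarrow Z(k^\circ)$ and the first two moments converge.*

## 3 TFGLS under ties: Theory

### 3.1 When the separation assumption can be dropped

**Proposition 2.** *(i) Fix positive definite matrices $\Sigma_c$. If $\mathcal K^*$ is a single point, then $S_I\Rightarrow N(0,1)$ along every admissible sequence with these limiting cohort covariances. Otherwise, some fixed DGP with Gaussian errors and these cohort covariances has $\lim ES_I<0$.*

*(ii) The convergence $S_I\Rightarrow N(0,1)$ holds along every admissible sequence if and only if $\mathcal K$ is convex.*

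**Remark:** Ties occur with ordinary stationary covariances. Take $T=5$, one cohort treated at $t=4$, the effect at $t=5$, and the AR(1) working correlation $\bar\Sigma(\rho)$ on $[-.99,.99]$. Give both cohorts the covariance $\theta\bar\Sigma(.8)+(1-\theta)\bar\Sigma(-.8)$.

By the Gauss–Markov theorem, the unique minimizer is $-.8$ at $\theta=0$ and $.8$ at $\theta=1$. At $\theta=0$, up to a common factor, $V(0)=.7616$ and $V(.8)\le1-.8^4+.36^2=.72$. By linearity in $\theta$, the value $.8$ beats $0$ for every $\theta\in[0,1]$. A minimizer that was always unique would move continuously and pass through $0$. Hence there is a tie for some $\theta$.

### 3.2 A lower bound for parsimonious working models

**Assumptions** (continued)**:**

- **(B3)** The point $0$ is interior to $\mathcal P$, and $k(\cdot)$ is real analytic on a connected open set containing $\mathcal P$. For some cohort $c_0$, the map $f=k_{c_0}$ is one-to-one on $\mathcal P$ and its Jacobian $\partial f(0)$ has rank $d$. The affine hull of $f(\mathcal P)$ has dimension $D>d$.

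**Proposition 3.** *Assume (B3) and put $J=D-d+1$. For every $\epsilon>0$ and $C\ge0$, there are a fixed DGP and distinct points $\rho_1=0,\rho_2,\dots,\rho_J$ in $\mathcal P$ with the following properties.*

*(i) $V$ is minimized exactly at these points, and $V^*=1$.*

*(ii) The correlations among $\hat\tau(\rho_1),\dots,\hat\tau(\rho_J)$ are at most $\epsilon$ in absolute value.*

*(iii) Every selection with slack $C$ satisfies*
$$\limsup_I E\Big[\Big(Z_I(\hat k)-\min_{j\le J}Z_I(\rho_j)\Big)^2\Big]\le\epsilon.$$

*The DGP can be taken to have (a) no treatment effects and i.i.d. errors within each cohort. If $c_0$ is a treated cohort, it can instead be taken to have (b) Gaussian errors and bounded heterogeneous effects.*

**Remarks:** First, let $X_1,X_2,\dots$ be independent standard normals. As $\epsilon\to0$, the asymptotic mean squared error (MSE) of TFGLS relative to OLS tends to $E[(\max_{j\le J}X_j)^2]$. Under (a), the lower one-sided level-$\alpha$ test has rejection probability tending to $1-(1-\alpha)^J$. Under (b), heterogeneity also inflates the standard error, so we make no claim about size.

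Second, Lemma 8 of Chaudhuri (2026) gives exact unbiasedness when errors are symmetric and effects are homogeneous. Versions (a) and (b) each keep one of these conditions.

Third, the randomized TFGLS of that paper draws from a band of width $\varsigma_I$ above the minimized criterion. Proposition 3 rules out $\varsigma_I=O(I^{-1/2})$ as a general remedy, however the point in the band is chosen.

Fourth, imposing (A9) on each DGP does not improve the worst case at any sample size. Choose $x$ with $x'f(0)=0$ and $x'f(\rho_j)=1$ for $j\ge2$; the proof makes the $f(\rho_j)$ linearly independent. Add independent $N(0,\theta^2xx')$ errors in cohort $c_0$. Then $0$ is the unique minimizer, so (A9) holds. For fixed $I$, the law of the data converges in total variation to the tied law as $\theta\to0$, because the errors have densities. The lower bounds on size and MSE therefore carry over.

### 3.3 Sharp bounds for the AR(1) working model

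Let $H-1$ be the largest event time with positive target weight. Thus $H=1$ for an instantaneous effect. Define
$$M_J=\sqrt{\frac J{J-1}}\,\max_{j\le J}\Big(X_j-\frac1J\sum_{l\le J}X_l\Big).$$
This is the maximum of $J$ standard normals with common correlation $-1/(J-1)$.

**Proposition 4.** *Let the working correlation be $\rho^{|s-t|}$, with $\mathcal P\subset(-1,1)$ a compact interval containing $0$ in its interior. Suppose every cohort has at least three untreated periods. All suprema below are over admissible sequences.*

*(i) For any positive definite $\Sigma_c$, the function $V$ has at most $G+H$ minimizers. Assumption (B3) holds for the never-treated cohort with $D\ge G+1$.*

*(ii) The worst-case MSE relative to OLS satisfies*
$$E\Big[\Big(\max_{j\le G+1}X_j\Big)^2\Big]\ \le\ \sup\,\limsup_I\frac{EZ_I(\hat k)^2}{V_I(0)}\ \le\ \sup\,\limsup_IES_I^2\ \le\ E\Big[\max_{j\le G+H}X_j^2\Big].$$

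*(iii) If $H=1$, then for every $x>0$,*
$$\sup\,\limsup_I|ES_I|=EM_{G+1},\qquad \sup\,\limsup_IP(t_I>x)=P(M_{G+1}>x).$$
*Both suprema are approached by fixed DGPs with no treatment effects and i.i.d. errors within cohorts.*

**Remarks:** First, both ends of (ii) are $(2+o(1))\log G$ as $G\to\infty$ with $H=O(G)$. The limit in $I$ is taken first. If a cohort adopts in every period from the fourth onward, the factor is $(2+o(1))\log T$ for every target in Section 2.2.

Second, part (iii) gives the values below. The size ranges follow from independent estimators and from the union bound.

| Treated cohorts | Maximal number of ties | Worst-case bias (oracle s.d.) | Worst-case size of a one-sided 5% test |
|---|---|---|---|
| 1 | 2 | 0.80 | 10% |
| 2 | 3 | 1.04 | between 14% and 15% |
| 10 | 11 | 1.66 | between 43% and 55% |

Third, let $H=1$, let the cohorts be weighted by their shares, and let $\pi_\infty\ge1/2$. Then (B3) also holds for the last treated cohort with $D\ge G+1$. In this case Gaussian errors suffice for the lower bound in (ii).

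### 3.4 A criterion that tolerates ties

Let the columns of $\Lambda$ form a basis for the span of $\{k-k(0):k\in\mathcal K\}$, and let $\Lambda_c$ be the block for cohort $c$. By (1), $U_I=\sqrt I\sum_c\Lambda_c'\bar y_c$ uses only untreated cells and has mean zero. It is a vector of placebo contrasts.

Put $\hat\psi_i=\Lambda_c'(y_i-\bar y_c)/\pi_c$ and $\hat\Omega=I^{-1}\sum_i\hat\psi_i\hat\psi_i'$. Define
$$\tilde V(k)=\frac1I\sum_i\big(1-I^{-1/2}\hat\psi_i'\hat\Omega^{-1}U_I\big)\Big(\frac{k_c'(y_i-\bar y_c)}{\pi_c}\Big)^2.$$

**Proposition 5.** *Let $\tilde k$ minimize $\tilde V$ on $\mathcal K$. Under every fixed DGP,*
$$Z_I(\tilde k)\Rightarrow N(0,V^*),\qquad EZ_I(\tilde k)^2\to V^*,\qquad \hat V(\tilde k)=V^*+s_I^2+o_P(1).$$

**Remark:** The usual standard error is then asymptotically conservative, and exact if $s_I=0$. Proposition 15 of Chaudhuri (2026) obtains normality by randomizing within a band, for finitely many interior minimizers with positive definite Hessians. Proposition 5 allows any $\mathcal K^*$ and has no tuning parameter. In exchange, it requires densities and the design of Section 2.2. It is a pointwise result.

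## 4 Conclusion

A small number of working parameters does not protect variance targeting from selection bias. Under (B3), the number of nearly independent estimators that can tie is at least one more than the codimension of a cohort's weights. For AR(1) and the instantaneous effect, under the conditions of Proposition 4, each adoption cohort adds exactly one.

We have not found the exact MSE constant for finite $G$, or the worst case under a common or well-conditioned error covariance. The uniform and small-sample behavior of the reweighted criterion also remain open.

## Appendix A: Proofs

We use the following known results.

- **(F1)** A Gaussian process with continuous paths on a compact metric space has an almost surely unique minimizer if every increment between distinct points has positive variance (Kim and Pollard, 1990, Lemma 2.6).
- **(F2)** If a closed subset of Euclidean space is not convex, some point has at least two nearest points in it (Motzkin, 1935).
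- **(F3)** If $Y_1,\dots,Y_J$ are jointly Gaussian with zero means and unit variances, then $\max_j|Y_j|$ is stochastically dominated by $\max_{j\le J}|X_j|$ (Šidák, 1967).
- **(F4)** For the same variables and $J\ge2$, $E\max_jY_j\le EM_J$ (Mulgund, 2026a, Corollary 2.7). Moreover, $P(\max_jY_j>x)\le P(M_J>x)$ for every $x$ (Mulgund, 2026b).

Fact (F4) comes from recent preprints. It is used only for the upper bounds in Proposition 4(iii).

**Proof of Lemma 1:** The estimated entity effects cancel because $1'k_c=0$. Hence
$$k_c'\hat u_i=k_c'u_i+\delta_i-k_c'r_c,$$
where $r_c$ collects the estimation errors in the time effects and in the centering of the treated cells. It is a fixed linear function of the cohort mean errors, so $r_c=O_P(I^{-1/2})$. Squaring and summing gives
$$\hat V(k)=V_I(k)+s_I^2+I^{-1/2}W_I(k)+\sum_c\frac{(k_c'r_c)^2-2(k_c'r_c)(k_c'\bar u_c+\bar\delta_c)}{\pi_c}.\tag{3}$$

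The process $W_I$ is a quadratic polynomial in $k$ whose coefficients have mean zero and bounded variance. This proves the uniform bound in (i), and the convergence to $\mathcal K^*$ follows by compactness. Also, $\sup_{\mathcal K}|Z_I|$ is at most a constant times $\sum_c\sqrt I\|\bar u_c\|$, which has a bounded fourth moment.

In (ii), the last term of (3) is $O_P(1/I)$ uniformly. The coefficients of $(Z_I,W_I)$ satisfy a joint central limit theorem, and $\hat k$ is tight. Since $V(\hat k)\ge V^*$, the slack condition gives
$$W_I(\hat k)\le\min_{\mathcal K^*}W_I+C+o_P(1).$$
Passing to a weakly convergent subsequence yields (2). The remaining claims follow from continuous mapping and uniform integrability. ∎

**Proof of Proposition 2:** (i) If $\mathcal K^*=\{k^*\}$, Lemma 1(i) gives $Z_I(\hat k)=Z_I(k^*)+o_P(1)$. Lyapunov's theorem then applies.

Otherwise, split each treated cohort into two strata. Give the first the errors $N(0,\frac32\Sigma_g)$ and the effect $\Delta\pi_gw_g/\|w_g\|^2$, where $\Delta>0$. Give the second the errors $N(0,\frac12\Sigma_g)$ and the opposite effect. Give the never-treated cohort the errors $N(0,\Sigma_\infty)$. Under either centering, $\delta_i=\pm\Delta\pi_g$.

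Let $Y(k)$ be the limit of $I^{-1/2}\sum_{i:E_i<\infty}\pm k_c'u_i/\pi_c$, with the same signs. Then $W=W_0+2\Delta Y$, where the law of $W_0$ does not depend on $\Delta$. Odd Gaussian moments vanish, so $W_0$ is independent of $(Y,Z)$. Further,
$$\operatorname{Cov}(Z(k),Y(k^\dagger))=\tfrac12\operatorname{Cov}(Y(k),Y(k^\dagger))\quad\text{for all }k,k^\dagger\in\mathcal K.$$
Thus $Z-Y/2$ is independent of $(W_0,Y)$.

The treated weights determine $k$ by (1), so every increment of $Y$ has positive variance. By (F1) and (2), $k^\circ$ is a function of $(W_0,Y)$. Therefore
$$EZ(k^\circ)=\tfrac12EY(k^\circ)\le\tfrac12E\min_{\mathcal K^*}Y+\frac{E\sup_{\mathcal K}|W_0|}{2\Delta}.$$
Since $\mathcal K^*$ has at least two points, $E\min_{\mathcal K^*}Y<0$. A large $\Delta$ makes the right side negative.

(ii) The function $V$ is strictly convex, so it has a unique minimizer on a convex $\mathcal K$. Apply (i) along subsequences on which the $\Sigma_c$ converge.

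If $\mathcal K$ is not convex, (F2) gives a point $x=(x_c)_c$ with two nearest points in $\mathcal K$. Use the constant coordinates to choose $a_c$ with $a_c'k_c=1$ on $\mathcal K$. Define positive definite matrices by
$$z'\Sigma_cz=\pi_c\{\|z-x_ca_c'z\|^2+(a_c'z)^2\}.$$
On $\mathcal K$ we have $V(k)=\|k-x\|^2+G+1$, which has a tie. By (i) and uniform integrability, $S_I$ fails to converge to $N(0,1)$ under some fixed DGP. ∎

The proof of Proposition 3 uses two lemmas. The first finds the points that will tie.

**Lemma 6.** *Assume (B3). There is a $J$-dimensional subspace $L\subset\mathbb R^T$ for which $\mathcal S=\{\rho\in\mathcal P:f(\rho)\in L\}$ is finite and the following hold. Here the columns of $N$ form an orthonormal basis of $L^\perp$.*

*(i) $N'\partial f(\rho)$ has rank $d$ at every $\rho\in\mathcal S$.*

*(ii) $\mathcal S$ contains points $\rho_1=0,\rho_2,\dots,\rho_J$ whose images form a basis of $L$.*

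*(iii) At every other $\rho\in\mathcal S$, the coordinate vector $z$ of $f(\rho)$ in that basis satisfies $\|z\|>1$.*

**Proof of Lemma 6:** Let $\mathcal O$ be the open set in (B3). Put $h=f-f(0)$ and $m=D-d$. By analyticity, the values of $h$ on every nonempty open subset of $\mathcal O$ span the same $D$-dimensional space $\mathcal E$. The constant coordinate of $f$ shows that $f(0)\notin\mathcal E$.

**Step 1:** We show that $[\partial h(x),h(x)]$ has rank $d+1$ for some $x$. Near $0$, the image of $h$ is a graph $\{(z,\varphi(z))\}$ over a ball in its tangent space, with $\varphi(0)=0$ and $\partial\varphi(0)=0$.

If the claim failed, we would have $\varphi(z)=\partial\varphi(z)z$. Then $\varphi(sz)/s$ would be constant in $s\in(0,1]$, and equal to its limit $0$ as $s\downarrow0$. This would give $D=d$, a contradiction.

**Step 2:** Set $x_0=0$. Working in a basis of $\mathcal E$, consider
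$$\det[\partial h(x_j),h(x_1),\dots,h(x_m)],\qquad j=0,\dots,m.$$
Each determinant is analytic on $\mathcal O^m$, and none vanishes identically. For $j=0$, extend the columns of $\partial h(0)$ to a basis using values of $h$. For $j\ge1$, first choose $x_j$ by Step 1 and then extend. Hence some interior points $x_1,\dots,x_m$ of $\mathcal P$ make all the determinants nonzero.

Let $A_0:\mathcal E\to\mathbb R^d$ be linear with kernel spanned by $h(x_1),\dots,h(x_m)$. Each of $x_0,\dots,x_m$ is a zero of $A_0h$ with nonsingular Jacobian. By the implicit function theorem, these zeros persist for all $A$ near $A_0$. The first stays at $0$. The others stay in $\mathcal P$, and their images under $h$ span $\ker A$.

**Step 3:** The map $(\rho,A)\mapsto Ah(\rho)$ is a submersion wherever $h(\rho)\ne0$. By the parametric form of Sard's theorem (Guillemin and Pollack, 1974, Chapter 2), for almost every $A$ all zeros of $Ah$ in $\{h\ne0\}$ are nonsingular. Fix such an $A$ near $A_0$.

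By injectivity, $h$ vanishes in $\mathcal P$ only at $0$. Thus all zeros of $Ah$ in the compact set $\mathcal P$ are nonsingular, and there are finitely many. Put $L=\mathbb Rf(0)\oplus\ker A$. Since $L\cap\mathcal E=\ker A$, these zeros are exactly $\mathcal S$. Part (i) follows, and $f(\mathcal S)$ spans $L$.

**Step 4:** Among the bases of $L$ drawn from $f(\mathcal S)$ that contain $f(0)$, choose one with the smallest absolute determinant. Let $z$ be the coordinate vector of another point of $f(\mathcal S)$.

Replacing the $j$th basis vector by that point multiplies the determinant by $z_j$. Hence, for $j\ge2$, either $z_j=0$ or $|z_j|\ge1$. The constant coordinate of $f$ gives $\sum_jz_j=1$. The point is not a basis vector, so at least two entries of $z$ are nonzero. One of them has index $j\ge2$, and therefore $\|z\|>1$. ∎

The second lemma makes these points the only minimizers of the variance. Let $\zeta_i$ and $\tilde\zeta_i$ be independent standard Gaussian vectors, independent of everything else. Consider errors of the form
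$$u_i=\sqrt{\pi_c}\,\big\{1(c=c_0)(\Gamma\xi_i+MN\zeta_i)+\eta\tilde\zeta_i\big\}.\tag{4}$$

**Lemma 7.** *In the setting of Lemma 6, let the $\xi_i\in\mathbb R^J$ have mean zero. Let their cohort-average covariance be a positive definite correlation matrix $R$. Suppose that $R$ is the identity or that $\mathcal S=\{\rho_1,\dots,\rho_J\}$. Then there is a constant $M$ such that, for all small $\eta>0$, some $\Gamma$ makes $V\ge1$ on $\mathcal P$, with equality exactly at the $\rho_j$. Moreover, $\Gamma'f(\rho_j)=\nu_je_j$, where $\nu_j\to1$ as $\eta\to0$.*

**Proof of Lemma 7:** Under (4),
$$V(\rho)=f'\Gamma R\Gamma'f+M^2\|N'f\|^2+\eta^2\|k\|^2.$$
Let $F=[f(\rho_1),\dots,f(\rho_J)]$ and $\nu_j=(1-\eta^2\|k(\rho_j)\|^2)^{1/2}$. Set
$$\Gamma=F(F'F)^{-1}\operatorname{diag}(\nu)+NBR^{-1}.$$
For any matrix $B$, we have $\Gamma'f(\rho_j)=\nu_je_j$ and $V(\rho_j)=1$. The gradient of $V$ at $\rho_j$ is
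$$2\nu_j\,\partial f(\rho_j)'\{F(F'F)^{-1}\operatorname{diag}(\nu)Re_j+NBe_j\}+\eta^2\nabla\|k\|^2(\rho_j).$$
By Lemma 6(i), the column $Be_j$ can be chosen to make this zero. Take the solution of minimum norm. It is continuous in $\eta$ and does not depend on $M$.

First let $\eta=0$. At each $\rho_j$, the Hessian of $\|N'f\|^2$ is positive definite. For some $M_0$, each $\rho_j$ is therefore a nondegenerate strict local minimizer of $V$. Increasing $M$ preserves the inequality $V>1$ on the same punctured neighborhoods.

At any other point of $\mathcal S$, we have $V=\|z\|^2>1$ by Lemma 6(iii). So $V>1$ on a neighborhood of that point for all $M\ge M_0$. On the compact remainder of $\mathcal P$, the norm $\|N'f\|$ is bounded away from zero. A sufficiently large $M$ thus makes the $\rho_j$ the only global minimizers. Fix this $M$.

As $\eta\to0$, the function $V$ converges in $C^2$ on compact subsets of $\mathcal O$ to its version at $\eta=0$. For small $\eta$ it remains strictly convex on fixed small balls around the $\rho_j$, whose centers are critical points with value $1$. It remains above $1$ on the rest of $\mathcal P$. ∎

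**Proof of Proposition 3:** Use (4) with $R$ the identity. Lemma 7 gives (i). In cohort $c_0$,
$$f(\rho_j)'u_i=\sqrt{\pi_{c_0}}\,\{\nu_j\xi_{ij}+\eta f(\rho_j)'\tilde\zeta_i\}.$$
Hence the covariance matrix of $(Z(\rho_j),W(\rho_j))_{j\le J}$ is continuous at $\eta=0$. At $\eta=0$, the $Z(\rho_j)$ have covariance $R$. This gives (ii) for small $\eta$.

For any $a>0$, (2) implies
$$0\le Z(k^\circ)-\min_jZ(\rho_j)\le\frac{C+2\max_j|W(\rho_j)-aZ(\rho_j)|}{a}.\tag{5}$$
By Lemma 1, part (iii) follows once the right side is small in $L^2$.

For (a), set all effects to zero and fix $b>0$. Let the $\xi_{ij}$ be independent with mean zero, supported on the two roots of $x^2=bx+1$. They have unit variance. At $\eta=0$, we have $W(\rho_j)=aZ(\rho_j)$ with $a=b/\sqrt{\pi_{c_0}}$. Choose $b$ large and then $\eta$ small.

For (b), split cohort $c_0$ into two strata. In the first, the $\xi_{ij}$ are independent $N(0,2)$, and the effect is a multiple of $w_{c_0}$ with $w_{c_0}'\tau_i=\Delta\sqrt{\pi_{c_0}}$. In the second, $\xi_i=0$ and the effect is the opposite. All other effects are zero.

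At $\eta=0$, we have $W(\rho_j)=aZ(\rho_j)+W_{0j}$, where $a=2\Delta/\sqrt{\pi_{c_0}}$ and the law of $(W_{0j})_j$ does not depend on $\Delta$. Choose $\Delta$ large and then $\eta$ small.

In both cases $\eta>0$ supplies the densities required by (B2). ∎

**Proof of Proposition 4:**

**Step 1: The weights.** For $g\in\mathcal G$, write $\ell=g-1\ge3$ and $\Pi_g=\sum_{c>g}\pi_c$. Define
$$q_g(\rho)=2+(\ell-2)(1-\rho),\qquad \gamma_g(\rho)=\frac{e_1+e_\ell+(1-\rho)(e_2+\dots+e_{\ell-1})}{q_g(\rho)}.$$
The entries of $\gamma_g$ sum to one. By the tridiagonal form of the inverse AR(1) correlation matrix, $\bar\Sigma(\rho)\gamma_g$ is constant on $t\le\ell$.

Define $v_g$ recursively by $v_{g,t}=0$ for $t<g$ and
$$v_{g,t}=w_{g,t}+\pi_g\sum_{h\in\mathcal G,\,h<g}v_{h,t}/\Pi_h\qquad\text{for }t\ge g.$$
Each $v_g$ is nonnegative, nonzero and supported on $g\le t\le g+H-1$. Put
$$m_g(\rho)=\sum_{t\ge g}v_{g,t}\rho^{t-\ell},\qquad p_g=v_g-m_g(\rho)e_\ell-\{m_g(1)-m_g(\rho)\}\gamma_g,$$
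and set $p_\infty=0$. We claim that
$$k_c(\rho)=p_c-\pi_c\sum_{g<c}p_g/\Pi_g.\tag{6}$$

These weights satisfy (1) by construction. For $t\le\ell$, we have $(\bar\Sigma v_g)_t=m_g(\rho)\rho^{\ell-t}$, so $\bar\Sigma p_g$ is constant on $t<g$. Let $\mu=-\sum_g\bar\Sigma p_g/\Pi_g$. Then
$$\bar\Sigma k_c/\pi_c-\mu=\bar\Sigma p_c/\pi_c+\sum_{g\ge c}\bar\Sigma p_g/\Pi_g$$
is constant on the untreated periods of cohort $c$.

Any other unbiased entity-level weights differ from $k_c/(\pi_cI)$ by vectors $h_i$ that vanish on treated cells and satisfy $1'h_i=0$ and $\sum_ih_i=0$. The last display gives $\sum_ih_i'\bar\Sigma k_c/\pi_c=0$. Hence (6) minimizes the working variance. By Aitken's theorem, it is the GLS estimator.

**Step 2: Assumption (B3).** Let $f=k_\infty=-\sum_ga_gp_g$, where $a_g=\pi_\infty/\Pi_g>0$. All weights are analytic on $(-1,1)$. On that interval, the first two coordinates of $f$ are
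$$f_1=\sum_ga_g\frac{m_g(1)-m_g(\rho)}{q_g(\rho)}>0,\qquad f_2=(1-\rho)f_1.$$
Thus $\rho=1-f_2/f_1$, so $f$ is one-to-one and has a nonzero derivative.

As a rational function, $f$ has a pole at each of the $G$ distinct points $\ell/(\ell-2)>1$. Since $m_g$ is strictly increasing on $(0,\infty)$, the residue there is a nonzero multiple of
$$e_1+e_\ell-\frac{2}{\ell-2}(e_2+\dots+e_{\ell-1}).$$
These $G$ vectors are linearly independent, because their last nonzero entries are in different positions. They lie in $\mathcal E$, because a linear functional that vanishes on $\mathcal E$ is constant along $f$ and so has no poles. They are all orthogonal to $\iota=(1,2,\dots,T)'$.

On the other hand, $\iota'\gamma_g=(\ell+1)/2$, so
$$\iota'f(\rho)=\text{constant}+\tfrac12\sum_ga_g(g-2)m_g(\rho).\tag{7}$$
This polynomial is not constant. Hence $\mathcal E$ contains a vector that is not orthogonal to $\iota$, and $D\ge G+1$.

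**Step 3: Counting ties.** Let $Q=\prod_gq_g$. By (6), the coordinates of $Qk$ are polynomials of degree at most $G+H$. Thus $Q^2(V-V^*)$ is a polynomial of degree at most $2(G+H)$. It is nonnegative on $\mathcal P$. By (7) and positive definiteness, it is positive for large $|\rho|$.

Each zero in the interior of $\mathcal P$ has multiplicity at least two. If a zero at an endpoint is simple, the polynomial is negative just beyond that endpoint and must have another zero on that side. Each minimizer therefore accounts for at least two roots, and no root is counted twice. This proves (i).

**Step 4: Upper bounds.** Pass to a subsequence that attains the relevant upper limit and on which the $\Sigma_c$ converge. By (B1), their limits are positive definite. By (i), $V$ has at most $G+H$ minimizers $\rho_j$.

Lemma 1(i) shows that $S_I$ is within $o_P(1)$ of one of the variables $Z_I(\rho_j)/\sqrt{V^*}$. These converge jointly to Gaussian variables $Y_j$ with zero means and unit variances. Repeat one of them if needed to obtain exactly $G+H$ variables. Uniform integrability and (F3) give the last inequality in (ii). The middle inequality holds because $0\in\mathcal P$.

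If $H=1$, symmetry of the $Y_j$ gives $\limsup|ES_I|\le E\max_jY_j$. Since $\hat V(\hat k)\ge V^*-o_P(1)$, we also have
$$\limsup P(t_I>x)\le P(\max_jY_j>x)\qquad\text{for }x>0.$$
Fact (F4) gives the upper bounds in (iii).

**Step 5: Lower bounds.** Proposition 3 gives the lower bound $E[(\max_{j\le J}X_j)^2]$ with $J=D\ge G+1$. This quantity is nondecreasing in $J$. Indeed, for $x\ge0$ and $p=\Phi(x)\ge1/2$,
$$P\big(|\max\nolimits_{j\le J}X_j|>x\big)=1-p^J+(1-p)^J,$$
and increasing $J$ by one adds $p(1-p)\{p^{J-1}-(1-p)^{J-1}\}\ge0$. This completes (ii).

Now let $H=1$. Some coordinate of $QN'f$ is a nonzero polynomial of degree at most $G+1$. Hence $G+1\le J\le|\mathcal S|\le G+1$, and Lemma 7 applies to every positive definite correlation matrix $R$.

Fix $0<p<1/J$. Let $K_i$ equal each of $1,\dots,J$ with probability $p$, and equal $0$ otherwise. Put
$$\xi_{ij}=\frac{1(K_i=j)-p}{\sqrt{p(1-p)}}.$$
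These variables have the common correlation $-p/(1-p)$, which gives a positive definite $R$. They satisfy $\xi_{ij}^2=1+b\xi_{ij}$ with $b=(1-2p)/\sqrt{p(1-p)}>0$.

Use them in (4), with no treatment effects. Then $\hat V(\hat k)\to1$ in probability. By (5) with $C=0$, the limit laws of $S_I$ and $t_I$ approach the law of the minimum of an $N(0,R)$ vector as $\eta\to0$. Their means converge as well. As $p\uparrow1/J$, that law and its mean approach those of $-M_J$. Reversing the sign of all errors leaves $\hat V$ unchanged and reverses the signs of $S_I$ and $t_I$. This proves (iii).

Finally, consider the third remark after the proposition, and let $g_*$ be the last adoption date. By (6), $k_{g_*}$ has the same $G$ residue directions as in Step 2. The function $\iota'k_{g_*}(\rho)$ is affine in $\rho$, with slope a nonzero multiple of
$$(g_*-2)-\sum_{g<g_*}(g-2)\pi_g/\Pi_g.$$
If $\pi_\infty\ge1/2$, then $\sum_{g<g_*}\pi_g/\Pi_g<1$, so the slope is nonzero. This gives (B3) with $D\ge G+1$. ∎

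**Proof of Proposition 5:** We may assume that $\mathcal K$ has more than one point. Define $W_I$ using $\delta_i=w_c'(\tau_i-\bar\tau_c)$. Then
$$k_c'(y_i-\bar y_c)=k_c'(u_i-\bar u_c)+\delta_i.$$
Also, $U_I=I^{-1/2}\sum_i\psi_i$, where $\psi_i=\Lambda_c'u_i/\pi_c$ has mean zero. Let $(Z,W,U)$ be the joint Gaussian limit. The matrix $\Omega=\operatorname{Var}U$ is positive definite.

By the law of large numbers, $\hat\Omega\to\Omega$ in probability and, uniformly in $k$,
$$I^{-1}\sum_i\hat\psi_i\{k_c'(y_i-\bar y_c)/\pi_c\}^2\to\operatorname{Cov}(U,W(k)).$$
Apply (3) with $r_c=\bar u_c$. Uniformly in $k$,
$$\tilde V(k)=V(k)+\text{constant}+I^{-1/2}\{W_I(k)-\operatorname{Cov}(W(k),U)\Omega^{-1}U_I\}+o_P(I^{-1/2}).$$
The argument of Lemma 1(ii) shows that every subsequential limit $k^\circ$ of $\tilde k$ lies in $\mathcal K^*$ and minimizes there the process
$$\tilde W(k)=W(k)-\operatorname{Cov}(W(k),U)\Omega^{-1}U.$$

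For $k\ne k^\dagger$, choose a cohort with $k_c\ne k_c^\dagger$. Its constant coordinate gives $k_c+k_c^\dagger\ne0$. An entity in that cohort contributes to $\tilde W(k)-\tilde W(k^\dagger)$ a polynomial in $u_i$ with nonzero quadratic part. Since $u_i$ has a density, the increment has positive variance. By (F1), $k^\circ$ is a function of $\tilde W$.

Every $Z(k)-Z(k(0))$ is linear in $U$. Projecting $Z(k(0))$ on $U$ therefore gives
$$Z(k)=Z^\perp+\theta(k)'U,$$
where $Z^\perp$ does not depend on $k$ and $(Z^\perp,\tilde W)$ is independent of $U$. On $\mathcal K^*$, we have $\theta(k)'\Omega\theta(k)=V^*-\operatorname{Var}Z^\perp$.

Conditionally on $(Z^\perp,\tilde W)$, the term $\theta(k^\circ)'U$ is thus centered normal with this fixed variance. Hence $Z(k^\circ)\sim N(0,V^*)$ along every subsequence. The other two claims follow from Lemma 1(i). ∎
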